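# Near-Optimal AllReduce for Any Number of GPUs and Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

An AllReduce cannot finish before its last GPU arrives, but the GPUs that arrive earlier can do part of the work while they wait. The StragglAR algorithm of Devraj et al. does this for one straggler. When the number of GPUs $n$ is a power of two, it finishes $n+\log n-2$ rounds after the straggler arrives. We remove both restrictions and prove lower bounds to match. For one straggler and $n-1$ chunks, the optimum is exactly $n+\lceil\log n\rceil-2$ rounds for every $n$. For arbitrary arrival times, we give an online algorithm that is within $O(\log n)$ rounds of the best schedule that knows all arrival times in advance, and we determine that optimum to the same accuracy. With two simultaneous stragglers, this is asymptotically $2\times$ faster than StragglAR. Finally, we find the exact bandwidth cost for any number of simultaneous stragglers and any delay.

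## 1 Introduction

Data-parallel training and tensor-parallel inference use AllReduce to sum buffers held by many GPUs. For $n$ GPUs, buffers of $s$ bytes and a cost of $\beta$ per byte, the Ring algorithm spends $\frac{2(n-1)}{n}s\beta$ on transmission. This is optimal when the GPUs start together (Patarasuk & Yuan, 2009). In practice they finish the preceding computation at different times.

Devraj et al. (2025) turn this delay into a speedup. Their algorithm, StragglAR, runs a ReduceScatter on the first $n-1$ GPUs while the last one is absent. Their main theorem states that, for $n$ a power of two, $n+\log n-2$ further rounds of $\frac{s}{n-1}$ bytes complete the AllReduce. For other even $n$ they observe about $n+2\log n-2$ rounds but prove no bound, and odd $n$ is unsupported. The speedup also depends only on the gap between the last two arrivals, so a second straggler can remove it entirely.

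**Our key insight.** The cost is governed by an average over all GPUs. While it waits, each GPU can hand off its input at full link rate. Whatever input is left when the last GPU arrives can be absorbed evenly by all $n$ links. Each additional straggler should therefore cost only about $s\beta/n$.

**Our proposal.** We give a family of schedules, StaggerAR, with three guarantees.

- For one straggler, it attains the exact minimum number of rounds for every $n$ (Theorem 1).
- For every arrival pattern, it is within $O(\log n)$ rounds of optimal. It uses StragglAR's chunk size and needs no prediction of who will be late (Theorem 2).
- For large buffers, it attains the exact optimal bandwidth cost for any number of simultaneous stragglers and any delay (Theorem 3).

## 2 Background and Related Work

In an AllReduce, every rank (GPU) starts with a buffer and must end with the sum of all buffers. A ReduceScatter leaves each participating rank with an equal share of the participants' sum.

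**Related Work.** The closest work is Devraj et al. (2025), from which we take the problem and the idea of a ReduceScatter during the delay. Ho & Zhao (2026) handle one straggler with a tree in about $n+\log n$ steps. A rank sends to up to three peers in each of their steps, so a step costs several rounds in our model. Proficz (2018) designs and measures arrival-aware AllReduce algorithms, and Marendic et al. (2016) schedule Reduce with arrival times known in advance. Chen et al. (2026) give lower bounds and pipelines for ranks with slow links. Ballan & Cohen (2026) and Yang (2027) optimize bandwidth on general topologies when all inputs are available at once. We know of no earlier AllReduce algorithm proved asymptotically optimal for every arrival pattern.

**Ideas we build on.** Broadcasting $m$ chunks takes $m-1+\lceil\log n\rceil$ rounds (Kwon & Chwa, 1995; Bar-Noy et al., 2000; Träff, 2024). The pattern behind Theorem 1 follows this literature and StragglAR: it has doubling classes, a few special ranks and a repeated last chunk. AllReduce also needs the source to meet each chunk's partial sum at the right moment, and that is the part we add. Our waiting phase adapts the two-tree reduction of Sanders et al. (2009) to a growing set of ranks. Our main lower bound extends the $2n-2$ message count for one-way gossip (Harary & Schwenk, 1974).

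## 3 StaggerAR: Arrival-Aware AllReduce Algorithms

**$\alpha$–$\beta$ cost model.** Each buffer is split into $m$ equal chunks. In one *round*, a rank sends at most one chunk-sized message and receives at most one, at cost $\alpha+\frac sm\beta$. Any two ranks can communicate. Each message belongs to one chunk index and is computed from the sender's input and previously received messages for that index. Ring and StragglAR both run in this model. A schedule is *pairwise* if every round consists of exchanges along a matching, as in StragglAR. Logarithms are base 2, $L=\lceil\log n\rceil$, and $x_+=\max(x,0)$.

**Arrivals.** The ranks arrive at integer times $0\le a_1\le\dots\le a_n$, and rank $i$ can communicate only in rounds $r\ge a_i$. The *exposed time* $T$ is the number of rounds from time $a_n$ until completion. An *online* algorithm knows $n$, $m$ and the arrivals so far. Define the *mean backlog*
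$$\Lambda=\frac1n\sum_{i=1}^n y_i,\qquad y_i=\bigl(m-(a_n-a_i)\bigr)_+ .$$
Here $y_i$ counts the chunks that rank $i$ has had no time to send.

### 3.1 Algorithm Design

**One straggler.** We use StragglAR's precondition: $m=n-1$, and each non-straggler owns the partial sum of one chunk over all non-stragglers. We describe a round by roles, which are arcs of a small directed graph. Almost all ranks follow the same Euler tour of this graph, each with its own offset, so they meet the straggler in turn. The few other ranks hand off their partial sums in the first two rounds, while most links are idle. Table 1 shows the case $n=6$.

| Round | With the straggler | Other transfers |
|---|---|---|
| 0 | $\sigma\leftrightarrow0:c_0$ | |
| 1 | $\sigma\leftrightarrow1:c_1$ | $0\to z:c_0$, $\ z\to0:$ partial sum of $c_4$ |
| 2 | $\sigma\leftrightarrow2:c_2$ | $1\to z:c_1$, $\ 0\to3:c_0$ |
| 3 | $\sigma\leftrightarrow3:c_3$ | $2\to z:c_2$, $\ z\to2:c_0$, $\ 1\to0:c_1$, $\ 0\to1:c_0$ |
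| 4 | $\sigma\leftrightarrow0:c_4$ | $3\to z:c_3$, $\ z\to3:c_1$, $\ 2\to1:c_2$, $\ 1\to2:c_1$ |
| 5 | $\sigma\to1:c_4$ | $0\to z:c_4$, $\ z\to0:c_2$, $\ 3\to2:c_3$, $\ 2\to3:c_2$ |
| 6 | $\sigma\to2:c_4$ | $z\to1:c_3$, $\ 0\to3:c_4$, $\ 3\to0:c_3$ |

*Table 1: An optimal schedule for six ranks with straggler $\sigma$. Rank $i$ owns $c_i$, and $z$ owns $c_4$.*

**Arbitrary arrivals, Phase 1.** Until the last arrival, the ranks present reduce chunks in cyclic order along two growing binary trees. Afterwards, the sets of chunks that the ranks still hold are nested.

**Arbitrary arrivals, Phase 2.** Ranks take turns collecting the leftover summands, and every spare link distributes finished chunks. Short turns waste messages on merging the collectors' partial sums, while long turns delay the finished chunks. We start with short turns and lengthen them geometrically. A rank misses finished chunks during its turn, and catching up keeps it busy through the longer delays that follow.

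**Large buffers.** When $m$ is large compared with $n$, a simpler method suffices. The ranks present ReduceScatter successive batches of chunks. After the last arrival, each batch is finished with exactly equal load on all links.

### 3.2 Communication Complexity

**Theorem 1.** *Let $n\ge2$ and $m=n-1$, and assume the ReduceScatter precondition.*

*(a) The minimum exposed time is exactly $n+L-2$ rounds.*

*(b) For even $n$, a pairwise schedule attains it.*

*(c) For odd $n$, a pairwise schedule completes within $n+L-1$ rounds. This is optimal among pairwise schedules whenever $n>2^{L-1}+(L+1)/2$.*

**Theorem 2.** *For all $n\ge2$, all $m$ and all arrival times, every schedule has*
$$T\ \ge\ m+\Lambda-\frac{2m}{n},$$
*even if it knows the arrival times in advance. A deterministic online algorithm achieves*
$$T\ \le\ m+\Lambda+O\!\left(\log n+\frac mn\right),$$
*with an absolute implied constant. In particular, for $m=n-1$ it completes in $n+\Lambda+O(\log n)$ rounds, and at least $n+\Lambda-3$ are necessary.*

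**Theorem 3.** *For $n\ge3$, a deterministic online algorithm has, for all arrival times,*
$$T\le\min\Bigl\{m+\Lambda-\frac mn,\ \frac{2(n-1)}{n}m\Bigr\}+O(n^4).$$
*If $h\ge2$ ranks arrive at time $0$ and the other $k=n-h\ge1$ arrive at time $d$, the same algorithm has $T\le T^*+O(n^4)$, where*
$$T^*=\frac1n\max\bigl\{(n+k-1)m,\ \ 2(n-1)m-hd\bigr\}.$$
*Every schedule for these arrivals has $T\ge T^*$.*

The proofs are in Appendices A, B and C.

## 4 Scaling Characteristics of StaggerAR

StragglAR starts its $(n-2)$-round ReduceScatter at time $a_{n-1}$. For powers of two, its exposed time is therefore
$$n+L-2+\bigl(n-2-(a_n-a_{n-1})\bigr)_+ .$$
Table 2 compares this with Theorem 2 at the same chunk size.

| Arrival pattern | Ring | StragglAR | StaggerAR and lower bound |
|---|---|---|---|
| One straggler | 2 | 1 | **1** |
| $k$ simultaneous stragglers, $2\le k=o(n)$ | 2 | 2 | **1** |
| $\gamma n$ simultaneous stragglers | 2 | 2 | $\mathbf{1+\gamma}$ |
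| Evenly spread over $m$ rounds | 2 | 2 | **3/2** |
| Evenly spread over $4m$ rounds | 2 | 2 | **9/8** |

*Table 2: Exposed bandwidth cost in units of $s\beta$ as $n\to\infty$. In the first three rows, the other ranks are at least $m$ rounds early.*

**Critical delay.** StragglAR has higher bandwidth cost than Ring when the delay is short. Theorem 3 shows that this penalty is avoidable as $m\to\infty$. With eight GPUs and one straggler delayed by $\delta s\beta$, the optimal cost is $\max\{1,\frac74-\frac78\delta\}\,s\beta$. This beats Ring for every $\delta>0$. StragglAR's cost ranges from $\frac97s\beta$ to $\frac{15}7s\beta$.

**Limitations.** Our results are analytical, and we report no hardware measurements. The constant in Theorem 2 is large, so that result is asymptotic in $n$. Theorem 3 uses many chunks and is a statement about bandwidth cost. Both let a rank send to one peer while receiving from another, as Ring does, and both treat arrival notifications as free. The lower bounds do not cover in-switch reduction or coding across chunk indices. For odd $n$ just above a power of two, the pairwise optimum is determined only to within one round.

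## 5 Conclusion

Up to lower-order terms, an AllReduce needs one buffer transmission plus the mean backlog after its last GPU arrives. This cost can be achieved for any cluster size and any arrival pattern, without predicting which GPUs will be late.

## References

- N. Ballan and R. Cohen. DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing. arXiv:2610.15704, 2026.
- A. Bar-Noy, S. Kipnis, and B. Schieber. Optimal multiple message broadcasting in telephone-like communication systems. *Discrete Applied Mathematics* 100, 2000.
- P. Chen, J. Jiang, N. Yu, Y. Wang, S. Xiong, W. Wang, and Z. Liu. Don't let a few network failures slow the entire AllReduce. arXiv:2606.01680, 2026.
- A. Devraj, E. Ding, A. Vijaya Kumar, R. Kleinberg, and R. Singh. Efficient AllReduce with stragglers. arXiv:2505.23523, 2025.
- F. Harary and A. J. Schwenk. The communication problem on graphs and digraphs. *Journal of the Franklin Institute* 297, 1974.
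- K. Ho and H. Zhao. Leveraging collective communication to relieve straggler situation in hybrid parallel LLM training. arXiv:2612.27662, 2026.
- D. Kőnig. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Mathematische Annalen* 77, 1916.
- O.-H. Kwon and K.-Y. Chwa. Multiple message broadcasting in communication networks. *Networks* 26, 1995.
- P. Marendic, J. Lemeire, D. Vucinic, and P. Schelkens. A novel MPI reduction algorithm resilient to imbalances in process arrival times. *Journal of Supercomputing* 72, 2016.
- P. Patarasuk and X. Yuan. Bandwidth optimal all-reduce algorithms for clusters of workstations. *Journal of Parallel and Distributed Computing* 69, 2009.
- J. Proficz. Improving all-reduce collective operations for imbalanced process arrival patterns. arXiv:1804.05349, 2018.
- P. Sanders, J. Speck, and J. L. Träff. Two-tree algorithms for full bandwidth broadcast, reduction and scan. *Parallel Computing* 35, 2009.
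- J. L. Träff. Optimal broadcast schedules in logarithmic time with applications to broadcast, all-broadcast, reduction and all-reduction. arXiv:2407.18004, 2024.
- R. Yang. A theory of collective communications. arXiv:2612.45381, 2027.

# Appendix

## A Proof of Communication Complexity: One Straggler

Number the rounds from $0$, starting at the straggler's arrival.

**The pattern.** Fix a depth $q\ge2$ and integers $e_1,\dots,e_{q-1}$. Put $g_1=1$ and $g_{\ell+1}=2g_\ell-e_\ell$. Call the choice *admissible* if $0\le e_\ell\le g_\ell$ for all $\ell<q$. The $g_\ell$ are then positive, and
$$g_\ell=1+\sum_{j<\ell}(g_j-e_j).\tag{1}$$
The pattern uses the straggler, $R=\sum_{\ell\le q}g_\ell$ *carriers* numbered $0,\dots,R-1$, and $e_\ell$ *helpers of type* $\ell$ for each $\ell<q$. With $E=\sum_\ell e_\ell$, the number of ranks is
$$1+R+E=2(g_q+E)=2^q-2\sum_{\ell<q}e_\ell\,(2^{q-1-\ell}-1).\tag{2}$$

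Form a closed walk on the *levels* $1,\dots,q$. First traverse $q\to1\to2\to\dots\to q$. Then, for $\ell=1,\dots,q-1$, traverse the cycle $q\to\ell+1\to\dots\to q$ exactly $g_\ell-e_\ell$ times; for $\ell=q-1$ this cycle is a loop. By (1), the walk leaves each level $\ell$ exactly $g_\ell$ times. Call its successive arcs the *roles* $\rho_0,\dots,\rho_{R-1}$. In round $r$, carrier $i$ plays $\rho_{(r-i)\bmod R}$, and its level is the tail of that arc.

In round $r$, chunk $c_{r-\ell}$ has *age* $\ell$, and the chunk of age $q$ is *due*. Chunks with negative index are empty and are not sent. Every $c_j$ with $j\ge m-1$ denotes $c_{m-1}$. The following pairing of roles is fixed for all rounds.

- Role $\rho_0$ is paired with the straggler. If $r<m$, they exchange their summands of $c_r$. Otherwise the straggler sends the fully reduced $c_{m-1}$.
- Of the $g_\ell$ roles leaving level $\ell<q$, exactly $e_\ell$ are paired with the helpers of type $\ell$. The others are paired with the $g_\ell-e_\ell$ roles $q\to\ell+1$. In each case the level-$\ell$ carrier sends the chunk of age $\ell$ and receives the due chunk.

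**Lemma 1.** *Suppose that for each $r<m$, carrier $r\bmod R$ has the partial sum of $c_r$ before round $r$. Then after $m+q-1$ rounds, every rank of the pattern has every fully reduced chunk.*

*Proof.* We claim that before each round:

1. each carrier has all chunks of age greater than $q$;
2. each carrier at level $\ell$ has the chunk of age $\ell$;
3. each helper of type $\ell$ has all chunks of age greater than $\ell$.

Before round $0$ all these chunks are empty. Suppose the claim holds before some round. Then every sender has what it must send. Carriers below level $q$ receive the due chunk and the others already have it, which preserves (1). A carrier moving $\ell\to\ell+1$ keeps its chunk, and one moving $q\to\ell+1$ obtains the chunk of age $\ell$, including when $\ell=0$. This preserves (2). A helper of type $\ell$ receives the chunk of age $\ell$, which preserves (3).

Apply the claim before round $m+q-1$. Every carrier and helper has $c_0,\dots,c_{m-2}$ and some chunk of index at least $m-1$, which is $c_{m-1}$. The straggler obtained all chunks in the first $m$ rounds. ∎

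**Lemma 2.** *Let $q\ge2$, and let $n'$ be even with $2^{q-1}<n'\le2^q$. There is an admissible pattern with $n'$ ranks, $e_{q-1}=0$ and $g_q\ge E+1$. If $E>0$ and $\ell_0$ is the smallest helper type, then $E\le q-\ell_0$.*

*Proof.* Let $D=(2^q-n')/2\le2^{q-2}-1$. If $D=0$, use no helpers. Otherwise write $D$ greedily as a sum of terms $2^j-1$ with $j\ge1$, and create a helper of type $q-1-j$ for each term. By (2) there are $n'$ ranks.

After the largest possible term is subtracted, the remainder is at most that term. So the terms strictly decrease, except that the last two may be equal. Hence $e_\ell\le2$ and $E\le q-\ell_0$. If $\ell_0=1$, there is only one term, and the choice is admissible. Otherwise $g_2=2$, and inductively $g_\ell\ge2\ge e_\ell$ for $2\le\ell<q$.

In both cases $E\le q-2$. Since $2^{q-2}\ge2(q-2)$, equation (2) gives $g_q=n'/2-E\ge2^{q-2}+1-E\ge E+1$. ∎

Call the $H=m-R$ non-stragglers that are not carriers *spare*. In all uses below, a due chunk sent to level 1 comes from a carrier or a spare rank.

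**Lemma 3.** *If $0\le H\le g_q$, the hypothesis of Lemma 1 can be met without extra rounds. A pairwise schedule remains pairwise.*

*Proof.* Name the chunks so that carrier $i$ owns $c_i$. If $H=0$ we are done. Otherwise, for $0\le i<H$, the partial sum of $c_{R+i}$ must move from a spare rank to carrier $i$. In round $0$ only carrier $0$ and the straggler are occupied, so the moves with $i\ge1$ are made directly in that round.

For $i=0$, let $x$ be the rank that would send the due chunk to carrier $0$ in round $1$. That chunk is empty because $q\ge2$, so $x$ can send the partial sum of $c_R$ in its place. If $x$ is spare, let $c_R$ be its own chunk. If $x$ is a carrier, then $e_1=0$ and $x$ plays $\rho_q=(q\to2)$ in round $1$. Thus $x=R+1-q\ge g_q\ge H$. So $x$ is still free in round $0$ and receives the partial sum then. ∎

**Proof of Theorem 1.**

*Lower bound in (a).* After $m-1$ rounds there is a chunk on which the straggler has sent nothing. The number of ranks whose data depend on its input for that chunk at most doubles in each round. So at least $m-1+L=n+L-2$ rounds are needed.

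*Small cases.* For $n=2$, one exchange suffices. For $n=3$, the straggler exchanges with each owner in turn, and then the two owners exchange. Assume now that $n\ge4$.

*Even $n$.* Apply Lemmas 1–3 with $q=L$, $n'=n$ and $H=E$. This proves (b), and (a) for even $n$.

*Odd $n$, with $n-1$ not a power of two.* Apply Lemma 2 with $q=L$ and $n'=n-1$. There is a helper $z$ of some type $\ell\le q-2$. Let $z'$ be the unused rank. In every round, $z$ receives as before but sends the chunk of age $\ell+1$ to $z'$. Then $z'$ always has all chunks of age greater than $\ell+1$, so it can send the due chunk in place of $z$. Both ranks end with all chunks. Lemma 3 applies because $H=E+1\le g_q$.

*Odd $n=2^q+1$.* Here $q=L-1\ge2$. Run the pattern without helpers, so that $R=m-1$ and there is one spare rank $z$. Fix a role below level $q$, and divert to $z$ every nonempty due chunk addressed to that role. Nothing else changes, because the recipient of a due chunk never forwards it.

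The nonempty due chunks are $c_0,\dots,c_{m-2}$, and they occur in $R$ consecutive rounds. So each carrier misses exactly one of them, and $z$ misses only $c_{m-1}$. These $n-1$ ranks miss distinct chunks, and one round of exchanges along any perfect matching repairs them all. The total is $m+q=n+L-2$, which completes (a).

*Upper bound in (c).* Let $n\ge5$ be odd, and apply Lemma 2 with $q=L\ge3$ and $n'=n+1$. Keep the symbol $E$ for the number of helpers it provides. Add a fictitious helper of type $q-1$. By (2) the pattern still has $n+1$ ranks, of which $n$ are real. The value $g_q$ drops by one, so $H=E\le g_q$ and Lemma 3 applies.

The carrier paired with the fictitious helper misses the due chunk. This happens in the last $m-1=R+E-1$ rounds, and in the first $R$ of them (or all, if there are fewer) the affected carriers are distinct.

If $E\ge2$, the remaining $E-1$ rounds have index at least $m+q-E\ge m+\ell_0$. By then a helper $z$ of type $\ell_0$ has every chunk. In these rounds let $z$ rest, and pair its partner with the partner of the fictitious helper. The two carriers supply each other's missing chunk, and both miss the current due chunk instead.

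This exchange works unless the two miss the same chunk, which requires that they were paired in this way before. Two fixed roles are played by the same two carriers $\tau$ rounds apart only if $R$ divides $2\tau$. Here $0<\tau\le E-2$, while $R\ge g_q+q-1\ge2E$. So this never happens.

At the end, each non-straggler misses at most one chunk, and each chunk is missed by at most two. The pairs that miss the same chunk form a matching. Since $n-1\ge4$ is even, some perfect matching avoids all those pairs. One more round along it finishes, for a total of $n+L-1$.

*Lower bound in (c).* Call a rank *reached* if it is the straggler or has received from a reached rank. At most $2^r$ ranks are reached before round $r$. For every chunk, each non-straggler needs a message from a reached rank, and the straggler needs some message. This makes $n(n-1)$ required messages.

Round $r$ contains at most $2^r+1$ of them. It also contains at most $n-1$, since $n$ is odd and the schedule is pairwise. So $n+L-2$ rounds contain at most $(2^L-1+L)+(n-2)(n-1)$. This is less than $n(n-1)$ when $n>2^{L-1}+(L+1)/2$. ∎

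## B Proof of Communication Complexity: Arbitrary Arrivals

We use Kőnig's theorem (1916): the edges of a bipartite multigraph of maximum degree $D$ split into $D$ matchings. So a set of messages whose contents are already available can be sent in $D$ rounds, if nobody sends or receives more than $D$ of them. A *heap* is the binary tree on positions $1,2,\dots$ in which $p$ has parent $\lfloor p/2\rfloor$. Write $K=\log n+m/n$.

**Lemma 4.** *Every schedule has $nT\ge n\Lambda+(n-2)m$. If exactly $k<n$ ranks arrive at time $a_n$, then also $nT\ge(n+k-1)m$.*

*Proof.* Fix a chunk $c$ and order its messages by round, breaking ties arbitrarily. Call a message *exposed* if its round is at least $a_n$. Call a rank *informed* once every other rank has a path to it whose messages occur in this order. The sum depends on every input, so all ranks must become informed.

Let $v$ be the first informed rank. The message that informs it is exposed, since rank $n$ must have taken part by then. A message can inform only its receiver, so at least $n-1$ exposed messages follow.

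Let $u_c$ ranks have sent nothing on $c$ before time $a_n$. Each of them, except possibly $v$, sends an exposed message by the time $v$ is informed. So $c$ has at least $u_c+n-2$ exposed messages. Rank $i$ sends at most $a_n-a_i$ messages before time $a_n$, so $\sum_cu_c\ge\sum_iy_i=n\Lambda$. A round has at most $n$ messages, which gives the first bound.

For the second bound, we show that $k$ exposed messages are sent by the time $v$ is informed. If $v$ is not among the $k$ late ranks, each of them has sent one. If it is, the other $k-1$ have each sent one, and some early rank has sent to a late rank. ∎

**Lemma 5.** *An online algorithm reaches the following state by time $a_n+O(\log n)$. After the chunks are renumbered, rank $i$ holds summands only of the first $x_i\le m$ chunks, the summands of each chunk add up to its full sum, and $\frac1n\sum_ix_i\le\Lambda+O(1+m/n)$.*

*Proof.* Pad $m$ to be even, which changes $\Lambda$ by at most $1$. *Period* $t$ consists of rounds $2t$ and $2t+1$. *Pair* $p$ consists of ranks $2p-1$ and $2p$, called its members $0$ and $1$. It is active from period $t_p=\lceil a_{2p}/2\rceil$ onward. Let $t^*=\lceil a_n/2\rceil$.

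In each period $t<t^*$ with $h\ge1$ active pairs, start two jobs, indexed by $e\in\{0,1\}$. Job $(t,e)$ reduces chunk $(2t+e)\bmod m$ along a heap with $2h$ positions. Member $e$ of pair $p$ takes position $p$, and the other member takes the leaf $h+p$.

Leaves send in period $t$. Position $p$, for $2\le p\le h$, sends in period $t+L-\lfloor\log p\rfloor$, which is after its children have sent. Each message is the sum of the messages received for that job and the sender's own input, if the sender has not contributed it before. Position $1$ keeps what it receives.

In one period a rank sends at most once as a leaf and once as an inner position. It receives at most once from each of its two child positions, because a position that is inner in one job is inner in all later jobs. By Kőnig's theorem each period fits in two rounds. All jobs end by time $2(t^*+L)$.

Renumber the chunks cyclically, starting from $2t^*\bmod m$. A member of pair $p\ge2$ now holds only the first $(m-2(t^*-t_p))_+\le y_{2p}+1$ chunks. Take $x_i=m$ for ranks $1$ and $2$, and for an unpaired last rank. Setting $y_{n+1}=m$, we have $x_i\le y_{i+1}+1$ for $i\ge3$. Hence $\sum_ix_i\le n\Lambda+3m+n$. ∎

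**Lemma 6.** *Suppose all ranks are present and rank $i$ holds summands only of the first $x_i$ chunks. Let $X=\sum_ix_i$. Then the AllReduce can be completed in $m+X/n+O(K)$ rounds.*

*Proof.* Let $w=64$. If $n\le8w$, Ring takes $2(n-1)\lceil m/n\rceil=O(K)$ rounds. So assume $n>8w$, and pad $m$ to a multiple of $w$.

**Step 1: rows and bundles.** Sort the ranks by decreasing $x_i$, and let $N=\lceil n/w\rceil-1\ge8$. Row $0$ contains the first $n-wN$ ranks and is padded to size $w$ with fictitious ranks. Rows $1,\dots,N$ contain the following ranks, $w$ to a row.

Group the chunks into *bundles* of $w$ consecutive chunks. Index the members of a row, and the chunks of a bundle, by $\mathbb Z_w$. A row *holds* a bundle if some member holds a summand in it, and row $0$ is deemed to hold every bundle. Absent summands are zero. The holders of bundle $c$ are rows $0,\dots,k_c-1$, where $k_c$ is nonincreasing in $c$. For $u\ge2$, the largest $x_i$ in row $u$ is at most the average in row $u-1$. Therefore
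$$\sum_c wk_c\le 2m+X/w+wN.\tag{3}$$

In a *transfer* from row $u$ to row $v$ with shift $\delta$, each member $j$ of $u$ sends to member $j+\delta$ of $v$. We allow $u=v$. A round is legal if each row sends at most one transfer and receives at most one. We use four kinds of transfer.

- In a *deposit*, member $j$ sends its summand of chunk $j+\delta$, and the receiver adds it to an accumulator. Each holder makes $w$ deposits per bundle, one for each shift, possibly to different rows. So every summand is sent exactly once, and member $j$ of any row accumulates only chunk $j$.
- A *merge* has shift $0$ and adds one row's accumulators for a bundle into another's. After all merges, one row has the full sum of chunk $j$ at member $j$, for each $j$.
- A *seed* has shift $0$ and copies this state to a row. We send one seed per bundle to every row.
- In a *fill*, which has shift $\delta\ne0$, member $j$ of a seeded row sends the full sum of chunk $j$.

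A row has a complete bundle after one seed and $w-1$ fills, one for each nonzero shift. Any seeded row other than row $0$ can supply any fill. Row $0$ will send only deposits, so messages involving fictitious ranks can be dropped.

A bundle is *released* once all rows are seeded. We first plan the deposits, merges and seeds, and then place the fills in the free slots.

**Step 2: epochs.** Give bundle $c$ the weight $w(k_c+1)/N$, which is at most $w(1+2/N)\le2w$. The total weight $W$ is at most $2m$. By (3), $wN\ge n-w$ and $X\le nm$, we also have $W\le X/n+O(K)$.

Split the bundles, in order, into epochs $i=1,\dots,I$. Let $S_1=0$. Epoch $i$ takes the longest run of remaining bundles whose weight $W_i$ is at most $w(L+\lfloor S_i/(12w)\rfloor)$. Let $F_i$ be the least multiple of $w$ that is at least $\max(wL,W_i)$, and put $S_{i+1}=S_i+F_i$. Then
$$wL\le F_i\le wL+S_i/12.\tag{4}$$

For $i<I$, the weight $W_i$ is within $2w$ of its limit. This gives $F_i\ge S_i/12$ and $F_i\le W_i+2w\le2W_i$. So $S_i$ grows geometrically and $S_I\le4m$, whence $I=O(\log m)=O(K)$. Also $F_I\le W_I+wL$. If epoch $i$ has $P_i$ chunks, then $W_i\le P_i(1+2/N)$. Together these bounds give
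$$\sum_iF_i\le X/n+O(K),\qquad \Delta:=\sum_i(F_i-P_i)_+=O(K).\tag{5}$$

**Step 3: collectors.** Fix an epoch and drop its index. Its number of deposits $M$ satisfies $M+P\le NF$. Let $J=(\lfloor P/F\rfloor-4)_+$. Split the epoch, in order, into blocks $B_0,\dots,B_J$, where each of $B_1,\dots,B_J$ has $F$ chunks. Then $|B_0|<5F$, and $|B_0|\ge4F$ if $J\ge1$.

List the deposits of each block in bundle order, and cut the list into groups of $F$, with the last group possibly smaller. Assign the successive groups of the epoch to rows $1,2,\dots$ as receivers. Let $C_j$ be the set of rows, or *collectors*, that receive the deposits of $B_j$. There are enough rows. If $J=0$, we need $\lceil M/F\rceil\le N$. Otherwise we need at most $M/F+J+1\le(M+P)/F\le N$.

If $J\ge1$, call the holders of the first bundle of $B_1$ *busy*, and let $k$ be their number. They are rows $0,\dots,k-1$, and only they make deposits after $B_0$. Since $k_c$ is nonincreasing, $|C_0|\ge4k$. It follows that
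$$k\le N/4,\qquad\text{and for } j\ge1,\quad |C_j|\le k\ \text{ and }C_j\text{ contains no busy row.}\tag{6}$$

We use two subroutines on a block of $b$ bundles.

*Merging takes at most $4L$ rounds.* The collectors of one bundle form an interval of rows, and successive intervals overlap in at most an endpoint. Taking the intervals with at least two rows alternately gives two families of disjoint intervals. Process the families in turn, reducing each interval along a heap with two rounds per level. Each row receives at most four merges.

*Seeding a set $U$ of at least two rows takes at most $3b+2L$ rounds.* Arrange $U$ as a heap. Any prescribed set of at most $|U|/2$ rows can be placed at leaves. The rows with the merged sums send them to the root in $b$ rounds. The bundles are then pipelined down the heap, with left and right children served in alternate rounds.

Neither subroutine uses more than $(N+1)/2$ transfers in a round.

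**Step 4: the plan.** The epochs run one after another. In *stage* $j$ of an epoch, for $0\le j\le J$, we send the deposits of $B_j$. By Kőnig's theorem we can allot $\max(|B_j|,F)$ rounds to this stage. Row $0$ sends in exactly $|B_j|$ of them.

After stage $0$ comes a *break*, in which we merge $B_0$ and seed it to all rows, with row $0$ at a leaf. If $J\ge1$, we also add a stage $J+1$ with no deposits and $C_{J+1}=\emptyset$. It counts as a second break and lasts only as long as the work below. During each stage $j$ with $2\le j\le J+1$, we do the following in sequence, alongside the deposits.

1. Merge $B_{j-1}$.
2. Seed $B_{j-1}$ to all rows outside $C_j$, with the busy rows at leaves.
3. If $j\ge3$, seed $B_{j-2}$ to $C_{j-1}$. Each such row is served by its own non-busy row outside $C_{j-1}$, which was seeded in stage $j-1$.

By (6), there are enough rows for items 2 and 3. This work takes at most $6L+4F/w\le F$ rounds. Its senders are not busy and its receivers lie outside $C_j$, so it does not conflict with the deposits.

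The two breaks last at most $(6L+15F/w)+(6L+4F/w)\le F/2$ rounds in total, since $L\le F/64$. So the epoch lasts at most $P+(F-P)_++F/2$ rounds and releases all its bundles.

Within the epoch, the rounds elapsed exceed the chunks released by at most $6F$. Indeed, stage $0$ and the first break take less than $6F$ rounds. During stage $j\ge1$, the blocks $B_0$ and $B_1,\dots,B_{j-3}$ are already released, so the excess is at most $3F+F/2$.

Number the rounds from the start of the first epoch, and let $p(t)$ count the chunks released before round $t$. For $t$ in epoch $i$, the bounds above and (4) give
$$t\le p(t)+\Delta+S_i/2+6F_i\le p(t)+S_i+O(K).\tag{7}$$

**Step 5: fills.** In a given round, a row is *waiting* if it has no planned incoming transfer and lacks a fill of a released bundle. Any row among $1,\dots,N$ with no planned outgoing transfer can serve any waiting row. We serve as many as possible.

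Suppose $z$ transfers are planned in the round. Then at most $N+1-z$ rows are waiting. There are $N+1-z$ free senders if row $0$ is sending, and $N-z$ otherwise. So at most one waiting row is *skipped*, and only if row $0$ is silent and exactly $N+1-z$ rows are waiting.

Row $0$ is silent in $\Delta$ rounds of the deposit stages. Its other silent rounds lie in breaks or after the last epoch. In those rounds $z\le(N+1)/2$, so a skip is chosen among at least $N/2$ rows. We choose one with the fewest skips of this second kind so far.

Let $T'$ be the total number of rounds. It is finite, because every round after the last epoch serves some row. When a row suffers its $(\nu+1)$st skip of the second kind, at least $N/2$ rows have each had $\nu$ such skips, so $\nu N/2\le T'$. Hence each row is skipped at most $\Delta+1+2T'/N$ times in all.

**Step 6: completion time.** Let row $v$ receive a transfer in the final round. Let $t$ be the last round in which $v$ neither has a planned incoming transfer nor is waiting. At that time $v$ has every released bundle in full. As $v$ is not yet finished, $t$ lies in some epoch $i$.

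In every later round, $v$ receives a transfer or is skipped. It has at most $m-p(t)$ seeds and fills left to receive, at most $\sum_{j\ge i}F_j$ deposits, and at most $4I$ merges. Using (7) and then (5),
$$T'\le t+m-p(t)+\sum_{j\ge i}F_j+\frac{2T'}N+O(K)\le m+\frac Xn+\frac{2T'}N+O(K).$$
If there is no such round $t$, counting from round $0$ gives the same bound. Since $N\ge8$ and $X/n\le m$, we get $T'=O(m+K)$. Thus $2T'/N=O(K)$, which proves the lemma. ∎

**Proof of Theorem 2.** The lower bound is Lemma 4. For the upper bound, run the algorithm of Lemma 5 and then that of Lemma 6. The second starts after every rank has arrived, so the combination is online. ∎

## C Proof of Communication Complexity: Large Buffers

For $2\le h<n$, an *$h$-batch* is a set of $b_h=hn(n-2)\le n^3$ chunks on which the first $h$ ranks have completed a ReduceScatter. Each of these early ranks owns $n(n-2)$ partial sums. The other $k=n-h$ ranks, the late ones, still hold their inputs.

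**Lemma 7.** *Once all ranks are present, any number of disjoint $h$-batches can be finished at a cost of $(2n-h-1)/n$ rounds per chunk, plus $O(n^3)$ rounds.*

*Proof.* Give each chunk of a batch a *hub* and a *relay*. Each owner is the hub of $h(n-2)$ of its own chunks and assigns $n-2$ of them to each late rank. So every rank is the hub of $b_h/n$ chunks. Each late rank is the relay of $h(k-1)$ chunks, and each early rank of $h(n+k-1)-n$ chunks. These numbers are nonnegative and sum to $b_h$.

A chunk is finished in three steps.

1. The $k$ holders other than the hub send their summands to the hub.
2. The hub sends the full sum to the relay, or to any other rank if it is itself the relay.
3. The relay sends the full sum to the remaining $n-2$ ranks.

Per batch, every rank receives $kb_h/n+(b_h-b_h/n)=h(n-2)(n+k-1)$ messages. Call this number $D$. In steps 1 and 2 together, a late rank sends $b_h$ messages and an early rank sends $n(n-2)$. Adding step 3 brings both totals to $D$.

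In slot $j$, run step 1 of batch $j$, step 2 of batch $j-1$ and step 3 of batch $j-2$, with the same assignment in every batch. By Kőnig's theorem a slot fits in $D=b_h(2n-h-1)/n$ rounds. There are two more slots than batches. ∎

**Proof of Theorem 3.** If $m<n^3$, run Ring. Otherwise proceed as follows while the last rank is absent. Whenever $h\ge2$ ranks are present and no batch is in progress, they take the next $b_h$ chunks in cyclic order. They ReduceScatter their current summands of these chunks, with absent summands treated as zero. This takes $b_h(h-1)/h$ rounds. When the last rank arrives, the current batch is completed.

Call a batch *intact* if no later batch overlaps it. Finish the intact batches by Lemma 7, one value of $h$ at a time, and finish all other chunks by Ring. Put $h_c=h$ if chunk $c$ lies in an intact $h$-batch, and $h_c=1$ otherwise. Then
$$T\le\frac1n\sum_c(2n-1-h_c)+O(n^4).\tag{8}$$
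Since $h_c\ge1$, this is at most $\frac{2(n-1)}nm+O(n^4)$.

Fix $i\ge2$. The batches started at or after time $a_i$ have $h\ge i$ and occupy at least $a_n-a_i-n^3$ rounds. Each has more chunks than rounds. Either all of them are intact, or the intact ones cover all but at most $n^3$ chunks of the buffer. So at least $m-y_i-n^3$ chunks have $h_c\ge i$, and the same is trivially true for $i=1$. Summing over $i$ gives $\sum_ch_c\ge nm-n\Lambda-n^4$. By (8), $T\le m+\Lambda-m/n+O(n^4)$.

Now let $h$ ranks arrive at time $0$ and the other $k$ at time $d$. The intact batches cover at least $\min\{m,\,dh/(h-1)\}-n^3$ chunks. Then (8) gives
$$T\le\frac{2(n-1)m-\min\{(h-1)m,\ hd\}}{n}+O(n^4)=T^*+O(n^4).$$

For the lower bound, $n\Lambda\ge nm-hd$, so the first part of Lemma 4 gives $nT\ge2(n-1)m-hd$. If $d=0$, this already equals $nT^*$. If $d>0$, the second part also gives $nT\ge(n+k-1)m$. Hence $T\ge T^*$. ∎
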